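# Clustering Correlated Uncertain Data: $k$-Center under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Errors in uncertain data are often correlated, but the polynomial-time approximations known for probabilistic $k$-center, with each point served by its nearest center, assume independence. For arbitrary correlations the problem is as hard as densest subgraph. Guha and Munagala asked whether reasonable models of correlation escape this barrier.

We show that every jointly log-concave distribution does, including every multivariate Gaussian, whatever its covariance. Given sample access, a randomized polynomial-time algorithm opens at most $k$ centers and approximates the expected maximum distance within an absolute constant, in any dimension and any norm. Points may also be absent, provided their presence is independent of the locations and has no positive pairwise correlation. This includes independent discrete points in a general metric. When all points are present, we also approximate the best radius achievable with failure probability $\delta\le 1/8$, losing a factor $O(\epsilon^{-3})$ in the radius and $1+\epsilon$ in the probability.

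The main tool is an inequality for unions of rare events, derived from a dilation theorem of convex geometry. It needs an assumption on the joint distribution: with only Gaussian marginals, a constant approximation would give one for Minimum $k$-Union.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Uncertain records often share their source of error. Sensors respond to the same weather, and positions computed from the same beacons drift together. Systems that manage such data therefore keep a joint distribution, commonly a multivariate Gaussian [12]. An algorithm that summarizes the data should be able to work with this distribution.

For $k$-median and $k$-means, linearity of expectation makes the correlations irrelevant. For $k$-center they matter, since the objective is the expectation of a maximum. Guha and Munagala [16] gave a constant approximation for independent points, by replacing the maximum with a sum of truncated distances. Anthony *et al.* [5] showed that for a distribution given as a list of scenarios, the problem is as hard as densest $k$-subgraph. Among the questions left open in [16] are (a) whether its results extend to reasonable models of correlation, and (b) whether one can find solutions that are good with high probability.

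The obstacle is the bound on the number of centers. Under any correlation, rounding a linear program over the scenarios gives a constant approximation with $2k$ centers. Closing one of these centers is expensive if it is isolated and some point lands near it. To decide which centers to close, one must apparently choose a prescribed number of correlated rare events whose union is as unlikely as possible. This is the Minimum $k$-Union problem, a hypergraph relative of densest subgraph.

We show that under a log-concave distribution this choice need not be made. Suppose that some balls cover all the points, except with a small probability $\beta$. Then the probability that all points are covered, but *some* point lies in an isolated ball where it is not usually found, is at most $\beta$. The bound does not depend on the number of points or balls, on the dimension, or on the strength of the correlations. We can therefore pay for all the rare events together. What remains is to serve each point at its usual location, and truncation suffices for that.

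**Our Results:** We call the uncertain points *nodes*. The two algorithms below are randomized, open at most $k$ centers, and need only samples of the locations. They apply to jointly log-concave locations in any finite-dimensional normed space, and also to some heavy-tailed distributions (Section 2).

- **Expected radius (Theorem 3.10).** We give an $O(1)$ approximation in polynomial time. Nodes may be absent, provided that presence is independent of the locations and has no positive pairwise correlation. The theorem thus contains the existence of a constant approximation for the unassigned problem of [16], though our constant is much larger.
- **High probability (Theorem 4.3).** Suppose all nodes are present, and some $k$ centers cover them within radius $r^*$ with probability $1-\delta\ge 7/8$. We achieve radius $O(\epsilon^{-3})r^*$ with probability $1-(1+\epsilon)\delta$, in time polynomial also in $1/\delta$ and $1/\epsilon$.

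Section 6 extends the first result to mixtures of $\nu$ such models, at a factor $2^{O(\nu)}$ in the running time. It also proves two limits. A solution chosen from the marginals alone can lose a factor $\Omega(\sqrt{\log n})$ on $n$ jointly Gaussian nodes. And if only the marginals are assumed Gaussian, an $\alpha$-approximation yields an $e^{O(\alpha^2)}$-approximation for Minimum $k$-Union.

**Previous Results.** Cormode and McGregor [10] introduced the problem and gave bicriteria algorithms. The closest work to ours is [16], whose method Deng [11] extended to matroid and knapsack constraints. In Euclidean space, Huang and Li [18] and Gelten *et al.* [14] gave approximation schemes for fixed $k$. Agrawal, Saberi and Ye [3] studied probabilistic constraints. These algorithms are all for independent nodes. The schemes of Abbasi *et al.* [1] for general norm objectives apply to Euclidean scenarios, but take time exponential in $k$. The correlation gap [2] concerns the worst coupling of given marginals, whereas we compete with the optimum for the actual coupling. We know of no earlier polynomial-time constant approximation with $k$ centers for correlated Gaussian nodes.

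We borrow truncation from [19, 16], and rounding steps from [8, 17, 20]. The dilation theorem is due to Nazarov, Sodin and Volberg [23] for log-concave measures, and to Bobkov and Nazarov [6] and Fradelizi [13] in general. Our contribution is the union inequality (Theorem 3.2) and its use in rounding.

## 2. PROBLEM STATEMENTS

Fix a norm on $\mathbb R^m$. Let $d$ denote the minimum distance between points or sets, with $d(\cdot,\emptyset)=\infty$, and let $\mathrm{Ball}(c,r)$ be a closed ball. There are $n$ nodes, with random locations $Z=(Z_1,\dots,Z_n)\in\mathbb R^{mn}$ of joint law $\mu$. A random set $J\subseteq[n]$ of nodes is present, and the probabilities $p_i=\Pr[i\in J]$ are known.

Following Borell [7], $\mu$ is *$s$-concave* if
$$\mu(\lambda A+(1-\lambda)A')\ge\big(\lambda\mu(A)^s+(1-\lambda)\mu(A')^s\big)^{1/s}$$
for all $\lambda\in[0,1]$ and all compact $A,A'$ of positive measure. The limit case $s=0$ is log-concavity, and the condition weakens as $s$ decreases. We assume:

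- **(A1)** $\mu$ is $(-1/3)$-concave.
- **(A2)** $J$ is independent of $Z$, and $\Pr[i,j\in J]\le p_ip_j$ for $i\ne j$.

Assumption (A1) holds for all log-concave laws. Examples are Gaussians (possibly degenerate), Gaussians conditioned on convex constraints, uniform laws on convex bodies, and point masses. It also holds for multivariate Student laws with at least three degrees of freedom.

To recover the model of [16], embed its finite metric in $\ell_\infty$, and create a node with a constant location for each possible location of each input point. Any two of these nodes are either mutually exclusive or independent, so (A2) holds. Our centers are always sampled locations, so they belong to the original metric.

**Expected Version:** Find $S\subset\mathbb R^m$ with $|S|\le k$ that minimizes
$$\mathrm{cost}(S)=\mathbf E\Big[\max_{i\in J}d(Z_i,S)\Big],$$
where an empty maximum is $0$. Let $S^*$ be an optimal solution and $OPT$ its cost.

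**High-Probability Version:** Here $J=[n]$ and $\delta$ is given. Find $S$ with $|S|\le k$, and $r$ as small as possible, such that $\Pr[\max_i d(Z_i,S)>r]\le\delta$.

In both versions $k$ may exceed $n$. We count drawing a sample and evaluating a distance as single steps, and we ignore numerical precision.

These are *unassigned* problems: each node uses its nearest center. In the *assigned* problem, node $i$ gets its center $\pi(i)$ in advance, and correlated locations are easy to handle by the method of Alipour and Jafari [4]. Let $C(\pi)$ be the expected cost, and let $C_0(\pi)$ be the cost with each $Z_i$ replaced by its mean. Then $C_0\le C$ by Jensen's inequality, and $C(\pi)\le C(\pi^*)+C_0(\pi^*)+C_0(\pi)$ for every $\pi^*$. So it suffices to cluster the means, and we do not discuss that problem further.

## 3. EXPECTED VERSION

The algorithm, shown in Figure 1, solves a linear program on samples, rounds it to fewer than $2k$ centers, and closes the excess. We develop its ingredients in turn. The two statements that use (A1) directly are proved in Section 5.

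### 3.1 Truncated Norm

DEFINITION 1. *For $x\in\mathbb R^n_{\ge0}$, let*
$$N(x)=\min_{T\ge0}\Big(T+\sum_i p_i(x_i-T)^+\Big).$$
*Write $d(Z,S)$ for the vector $(d(Z_i,S))_i$, and let $F(S)=\mathbf E[N(d(Z,S))]$.*

The function $N$ is monotone, homogeneous and convex, and the minimum is attained at some $T\in\{0,x_1,\dots,x_n\}$. The next lemma is the truncation bound of [19, 16], applied only to the randomness of $J$.

LEMMA 3.1. *We have $\max_i p_ix_i\le N(x)\le\sum_ip_ix_i$ and $\frac12N(x)\le\mathbf E[\max_{i\in J}x_i]\le N(x)$. In particular, $\frac12F(S)\le \mathrm{cost}(S)\le F(S)$.*

PROOF. Let $X_r$ count the $i\in J$ with $x_i>r$, and let $w(r)=\mathbf E X_r$. The expression in Definition 1 equals $T+\int_T^\infty w(r)\,dr$. Since $w$ is non-increasing, $N(x)=\int_0^\infty\min(1,w(r))\,dr$. This gives the first claim.

By (A2), $\mathbf EX_r^2\le w(r)+w(r)^2$. The second moment method and the union bound give
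$$\tfrac12\min(1,w(r))\le\frac{w(r)}{1+w(r)}\le\Pr[X_r>0]\le\min(1,w(r)).$$
Now integrate over $r$. □

### 3.2 Islands

DEFINITION 2. *Fix a finite set $B\subset\mathbb R^m$, a radius $r\ge0$, and $\theta\in(0,1/8]$. A nonempty $Q\subseteq B$ is an* island *if*
$$d(Q,B\setminus Q)>2r\,(1+|Q|/\theta).$$
*Node $i$* visits *$Q$ if $d(Z_i,Q)\le r$. The pair $(i,Q)$ is* transient *if $Q$ is an island and $i$ visits it with probability at most $2/3$.*

The following theorem is the basis of both algorithms.

THEOREM 3.2. *Assume (A1). Fix $I\subseteq[n]$, and let $G$ be the event that $d(Z_i,B)\le r$ for all $i\in I$. If $\beta=1-\Pr[G]\le1/4$, then*
$$\Pr[\,G\text{ holds, and }i\text{ visits }Q\text{ for some transient }(i,Q)\text{ with }i\in I\,]\le 8\theta\beta .$$

### 3.3 Samples and Cores

Draw independent samples $Z^1,\dots,Z^M$ of $Z$. Let $P$ be the set of all the points $Z_i^t$. Write $\hat{\mathbf E}$ for the average over the samples, and let $\hat F(S)=\hat{\mathbf E}[N(d(Z,S))]$. A set *holds a majority of $i$* if it contains $Z_i^t$ for more than $M/2$ indices $t$.

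Polynomially many samples suffice in every dimension. This follows from a moment bound and a sample compression argument in the style of [21].

LEMMA 3.3. *For every finite nonempty $S$, we have $\mathbf E[N(d(Z,S))^2]\le(112\,n|S|)^2F(S)^2<\infty$.*

LEMMA 3.4. *Let $f_\tau\ge0$ be functions of $Z$, indexed by $\tau\in(\mathbb R^m)^j$, with $\mathbf Ef_\tau^2\le V(\mathbf Ef_\tau)^2<\infty$. Let $\eta\in(0,1)$, and let $M$ exceed a suitable polynomial in $n,j,V,1/\eta$. Then with probability at least $1-\eta$, we have $\hat{\mathbf E}f_\tau\ge(1-\eta)\mathbf Ef_\tau$ for all $\tau\in P^j$.*

PROOF. A tuple in $P^j$ is specified by $j$ pairs $(i,t)$. Fix these pairs and condition on the at most $j$ samples they involve. This determines $\tau$ and leaves at least $M-j$ independent samples. By the lower tail bound for nonnegative variables [22], their average is less than $(1-\eta/2)\mathbf Ef_\tau$ with probability at most $\exp(-\eta^2(M-j)/(8V))$. They form at least a $1-\eta/2$ fraction of all samples once $M\ge 2j/\eta$. Take a union bound over the $(nM)^j$ choices. □

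The lemma applies to indicators of events of probability at least $\delta$, with $V=1/\delta$. Less likely events in the family are replaced by the zero function. Hence, for a suitable $M=\mathrm{poly}(n,k)$, the following hold together with probability at least $9/10$.

- **(S1)** $\hat F(S^*)\le1.05\,F(S^*)$.
- **(S2)** $\hat F(B)\ge0.9\,F(B)$ for all nonempty $B\subseteq P$ with $|B|\le2k$.
- **(S3)** For all $i$ and all $b,v,v'\in P$: if $\mathrm{Ball}(b,d(v,v')/20)$ contains $Z_i$ with probability above $2/3$, then it holds a majority of $i$.

Here (S1) follows from Lemma 3.3 and Chebyshev's inequality, (S2) from Lemmas 3.3 and 3.4, and (S3) from Lemma 3.4 applied to each $i$ with $\eta=1/(100n)$. We assume all three for the rest of this section.

DEFINITION 3. *Among the balls that are centered at a sample of node $i$ and hold a majority of $i$, take a smallest one. The* core *$K_i$ is the set of samples of $i$ in this ball.*

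LEMMA 3.5. *(a) $d(K_i,S)\le2\,\hat{\mathbf E}[d(Z_i,S)]$ for every $S$. (b) If $\mathrm{Ball}(b,\rho)$ holds a majority of $i$, then $K_i\subseteq\mathrm{Ball}(b,5\rho)$.*

PROOF. Part (a) holds because more than half the samples of $i$ lie in $K_i$. For (b), the ball of radius $2\rho$ around any sample of $i$ in $\mathrm{Ball}(b,\rho)$ holds a majority of $i$. So $K_i$ has diameter at most $4\rho$. It meets $\mathrm{Ball}(b,\rho)$, since two majorities share an index. □

### 3.4 Bounds on OPT using LP(T)

DEFINITION 4. *The program $\mathbf{LP}(T)$ has variables $y_c,x_{vc},w_{ic}\ge0$, for $c,v\in P$ and $i\in[n]$, with constraints*
$$\sum_cy_c\le k,\qquad\sum_cx_{vc}=\sum_cw_{ic}=1,\qquad x_{vc}\le y_c,\qquad w_{ic}\le y_c .$$
*Let $\Delta_v=\sum_cx_{vc}\,d(v,c)$. The objective is to minimize $45\Phi+\Psi$, where*
$$\Phi=\frac1M\sum_tN\big(\Delta_{Z_1^t},\dots,\Delta_{Z_n^t}\big),\qquad\Psi=T+\sum_ip_i\sum_cw_{ic}\,(d(c,K_i)-T)^+ .$$

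This becomes a linear program once each sample is given variables for the threshold and the positive parts in Definition 1. The term $\Phi$ accounts for the correlations. The term $\Psi$ is a truncated $k$-median objective for the cores. Let $\mathcal T$ consist of $0$ and all the distances $d(c,K_i)$.

LEMMA 3.6. *For some $T\in\mathcal T$, the value of $\mathbf{LP}(T)$ is at most $200\,OPT$.*

PROOF. Move each center of $S^*$ to its nearest point of $P$, obtaining $S'$. Then $d(v,S')\le2d(v,S^*)$ for all $v\in P$. Open $S'$, and assign each point and each core to its nearest center. This gives $\Phi=\hat F(S')$.

Choose $T\in\mathcal T$ to attain the minimum in $N((d(K_i,S'))_i)$. Lemma 3.5(a) and the convexity of $N$ give $\Psi\le2\hat F(S')$. The objective is therefore at most $47\hat F(S')\le94\hat F(S^*)$. Finally, $\hat F(S^*)\le2.1\,OPT$ by (S1) and Lemma 3.1. □

### 3.5 The Algorithm

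> **Algorithm for the Expected Version**
>
> 1. Draw the samples. Solve $\mathbf{LP}(T)$ for each $T\in\mathcal T$, and keep the best $T$ with its solution.
> 2. Start with $B=\emptyset$. Scan $P$ in order of increasing $\Delta_v$, adding $v$ to $B$ if $d(v,B)>4\Delta_v$. If $|B|\le k$ at the end, **output** $B$.
> 3. For $b\in B$ let $g_b=d(b,B\setminus\{b\})$. Call $b$ the *home* of node $i$ if $\mathrm{Ball}(b,g_b/20)$ holds a majority of $i$. Let $\omega_b=\sum_{i\text{ with home }b}p_i(g_b-4T)^+$.
> 4. Join each $b\in B$ to its nearest neighbor in $B$, breaking ties by a fixed order on pairs. Properly two-color the resulting forest.
> 5. Let $\ell=|B|-k$. Among the $2\ell$ points of least weight $\omega_b$, choose a set $U$ of $\ell$ points of one color. **Output** $S=B\setminus U$.

**Figure 1: Algorithm for the expected version.**

Steps 2, 4 and 5 follow the $k$-median rounding of [8]. The graph in Step 4 is a forest because the longest edge of a cycle would be chosen by neither endpoint. A node has at most one home, because the balls in Step 3 are disjoint.

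The next three lemmas concern the case $|B|>k$. Let $O_b$ be the open ball of radius $g_b/2$ around $b$, let $y(O_b)=\sum_{c\in P\cap O_b}y_c$, and let $q_b=(1-y(O_b))^+$.

LEMMA 3.7. *We have $|B|<2k$, and Step 5 is well defined. Moreover, $d(b,S)\le g_b$ for all $b\in U$, and $\sum_{b\in U}\omega_b\le2\sum_{b\in B}q_b\omega_b$.*

PROOF. The scanning order gives $g_b>4\Delta_b$. The point $b$ is assigned outside $O_b$ to an extent of at least $q_b$, so $\Delta_b\ge q_bg_b/2$. Hence $q_b<1/2$. The balls $O_b$ are disjoint, so $\sum_b(1-q_b)\le k$. It follows that $|B|<2k$ and $2\ell\le\sum_b2q_b\le|B|$.

The numbers $2q_b$ lie in $[0,1]$ and sum to at least $2\ell$. So the $2\ell$ lightest points weigh at most $\sum_b2q_b\omega_b$ in total. Finally, the nearest neighbor of a point of $U$ has the other color, and so belongs to $S$. □

Let $b(x)$ be a nearest point of $B$ to $x$. Set $H_i=g_b$ if node $i$ has a home $b\in U$, and $H_i=0$ otherwise. Set $Y_i=g_{b(Z_i)}$ if $b(Z_i)$ is not the home of $i$, and $Y_i=0$ otherwise. Lemma 3.7 gives
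$$d(Z_i,S)\le d(Z_i,B)+H_i+Y_i.\tag{1}$$

LEMMA 3.8. $\mathbf E[\max_{i\in J}H_i]\le8\Psi$.

PROOF. Suppose $i$ has home $b$. By Lemma 3.5(b), $K_i\subseteq\mathrm{Ball}(b,g_b/4)$. Thus $d(c,K_i)\ge g_b/4$ for $c\notin O_b$, and these $c$ have total weight $\sum w_{ic}\ge q_b$. Summing over nodes, $\Psi-T\ge\frac14\sum_bq_b\omega_b$. Using the threshold $4T$ in Definition 1, and then Lemma 3.7,
$$\mathbf E\Big[\max_{i\in J}H_i\Big]\le N(H)\le4T+\sum_{b\in U}\omega_b\le4T+8(\Psi-T)\le8\Psi.\qquad\square$$

The variables $Y_i$ are correlated, and the choice of $U$ ignores them. Theorem 3.2 bounds them all at once.

LEMMA 3.9. $\mathbf E[\max_{i\in J}Y_i]\le80\,\mathrm{cost}(B)$.

PROOF. Condition on $J=I$, which does not change the law of $Z$. Fix $r\ge0$, take $\theta=1/9$, and let $\beta(r)=\Pr[\max_{i\in I}d(Z_i,B)>r]$.

Suppose the event $G$ of Theorem 3.2 holds and $Y_i>20r$ for some $i\in I$. Let $b=b(Z_i)$. Then $g_b>20r$, so $\{b\}$ is an island, and $i$ visits it. Since $b$ is not the home of $i$, (S3) shows that $\mathrm{Ball}(b,g_b/20)$ contains $Z_i$ with probability at most $2/3$. So $(i,\{b\})$ is transient.

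When $\beta(r)\le1/4$, Theorem 3.2 therefore gives $\Pr[\max_{i\in I}Y_i>20r]\le(1+8\theta)\beta(r)$. When $\beta(r)>1/4$, the probability is trivially below $4\beta(r)$. In both cases it is at most $4\beta(r)$. Integrate over $r$ and average over $I$. □

THEOREM 3.10. *Under (A1) and (A2), the algorithm in Figure 1 runs in time $\mathrm{poly}(n,k)$ and outputs at most $k$ centers. With probability at least $9/10$, their cost is at most $1600\,OPT$.*

PROOF. Step 2 ensures $d(v,B)\le4\Delta_v$ for all $v\in P$, so $\hat F(B)\le4\Phi$. Since $|B|\le 2k$, Lemma 3.1 and (S2) give $\mathrm{cost}(B)\le\frac{40}9\Phi$. If the output is $B$, Lemma 3.6 finishes the proof. Otherwise, (1) and Lemmas 3.8, 3.9 and 3.6 give
$$\mathrm{cost}(S)\le81\,\mathrm{cost}(B)+8\Psi\le8(45\Phi+\Psi)\le1600\,OPT.\qquad\square$$

Two variants follow at once. If the centers must come from a finite set $C$, move each one to its nearest point of $C$. The distance from any $x$ becomes at most $2d(x,S)+d(x,C)$, so the ratio remains constant. Also, if each node is present independently with probability $1/j$, then $jN(x)$ is the sum of the $j$ largest entries of $x$. So the expected sum of the $j$ largest distances has a constant approximation for every $j\le n$.

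## 4. HIGH-PROBABILITY VERSION

Now all nodes are present, $0<\delta\le1/8$, and $0<\epsilon\le1$. Let $(S^*,r^*)$ be an optimal solution. Put $L=\lceil8/\epsilon\rceil$ and $\eta=1/L$. Preserving the failure probability this accurately first leads to as many as $Lk$ centers, so we need islands with more than one point.

### 4.1 Bounding the Radius using Cover(r)

DEFINITION 5. *The system $\mathbf{Cover}(r)$ has variables $y_c\ge0$ for $c\in P$ and $u_t\ge0$ for $t\in[M]$. It requires $\sum_cy_c\le k$, $\frac1M\sum_tu_t\le(1+\eta)\delta$, and, for all $i$ and $t$,*
$$y(\mathrm{Ball}(Z_i^t,r))\ge1-u_t,\qquad y(\{c:d(c,K_i)\le r\})\ge1 .$$

Let $\mathcal R$ be the set of distances between points of $P$, including $0$. Take a suitable $M=\mathrm{poly}(n,k,1/\delta,1/\epsilon)$. By Chebyshev's inequality and Lemma 3.4, the following hold together with probability at least $9/10$, and we assume them.

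- **(S1′)** At most a $(1+\eta)\delta$ fraction of the samples have $\max_id(Z_i^t,S^*)>r^*$.
- **(S2′)** For all $r\in\mathcal R$ and all nonempty $B\subseteq P$ with $|B|\le Lk$: if the event $\max_id(Z_i,B)>2r$ has probability $\beta\ge\delta$, then it occurs in at least a $(1-\eta)\beta$ fraction of the samples.
- **(S3′)** Statement (S3) holds with the factor $1/20$ replaced by $32L^3$.

LEMMA 4.1. *$\mathbf{Cover}(r)$ is feasible for some $r\in\mathcal R$ with $r\le2r^*$.*

PROOF. Move $S^*$ into $P$ as in Lemma 3.6, and open the resulting centers. Set $u_t=1$ for the samples counted in (S1′), and $u_t=0$ for the rest. The rest are covered within $2r^*$. They form a majority, so every core contains a covered point. Thus $\mathbf{Cover}(2r^*)$ is feasible. Rounding the radius down into $\mathcal R$ changes no constraint. □

### 4.2 The Algorithm

> **Algorithm for the High-Probability Version**
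>
> 1. Draw the samples. Find the least $r\in\mathcal R$ for which $\mathbf{Cover}(r)$ has a solution $(y,u)$.
> 2. Let $R=192L^3r$. Call $v\in P$ *heavy* if $y(\mathrm{Ball}(v,R))\ge1$.
> 3. **Output** a maximal set $S$ of heavy points with pairwise distances above $2R$.

**Figure 2: Algorithm for the high-probability version.**

As in [17], the balls of radius $R$ around $S$ are disjoint, so $|S|\le k$. Every heavy point is within $2R$ of $S$.

For the analysis, keep the samples with $u_t\le1-\eta$. By Markov's inequality, this discards at most a $\frac{1+\eta}{1-\eta}\delta$ fraction of them. Among the points of the kept samples, let $B$ be a maximal set with pairwise distances above $2r$. The balls of radius $r$ around $B$ are disjoint, and each has $y$-mass at least $1/L$. So $|B|\le Lk$. All kept samples are covered within $2r$, and (S2′) gives
$$\beta:=\Pr\Big[\max_id(Z_i,B)>2r\Big]\le\frac{1+\eta}{(1-\eta)^2}\,\delta\le\frac14.\tag{2}$$

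We use Definition 2 with this $B$, radius $2r$, and $\theta=\eta/8$. Join two points of $B$ if they are within distance $\Lambda=32L^2r$. Note that $R=6L\Lambda$.

LEMMA 4.2. *If a connected component $Q$ contains a point that is not heavy, then $(i,Q)$ is transient for every $i$.*

PROOF. Let $b\in Q$ be such a point. If $|Q|\ge L$, then $L$ points of $Q$ lie within $(L-1)\Lambda$ of $b$, and the mass near them makes $b$ heavy. So $|Q|<L$. Then $d(Q,B\setminus Q)>\Lambda\ge4r(1+8L|Q|)$, so $Q$ is an island.

Suppose node $i$ visits $Q$ with probability above $2/3$. Every visit lies in $\mathrm{Ball}(b,L\Lambda)$, so this ball holds a majority of $i$ by (S3′). Lemma 3.5(b) gives $K_i\subseteq\mathrm{Ball}(b,5L\Lambda)$. The constraint for $K_i$ then places a unit of mass within $5L\Lambda+r\le R$ of $b$, a contradiction. □

THEOREM 4.3. *Assume (A1), that all nodes are present, and that $\delta\le1/8$. The algorithm in Figure 2 runs in time $\mathrm{poly}(n,k,1/\delta,1/\epsilon)$ and outputs at most $k$ centers. With probability at least $9/10$, they satisfy*
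$$\Pr\Big[\max_id(Z_i,S)>800\lceil8/\epsilon\rceil^3\,r^*\Big]\le(1+\epsilon)\delta .$$

PROOF. Suppose that every node is within $2r$ of $B$, and that no transient pair has a visit. By Lemma 4.2, each node is within $2r$ of a heavy point. By Lemma 4.1, it is then within $2r+2R\le800L^3r^*$ of $S$. By Theorem 3.2 and (2), the supposition fails with probability at most
$$(1+\eta)\beta\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\delta\le(1+\epsilon)\delta.\qquad\square$$

## 5. THE DILATION ARGUMENT

It remains to prove Theorem 3.2 and Lemma 3.3. We use the following form of the dilation theorem.

THEOREM 5.1 ([6], [13, Theorem 1]). *Let $\mu$ be an $s$-concave probability measure with $s<0$, and let $0<\theta<1$. Let $A,A'$ be disjoint Borel sets with $\mu(A')>0$. Suppose that every segment with an endpoint in $A'$ has at most a $\theta$ fraction of its length in $A$. Then*
$$(1-\mu(A))^s\le\theta\,\mu(A')^s+1-\theta .$$

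In [13], the role of $A'$ is played by the set of all points that lie in no interval where $A$ has density above $\theta$. Our $A'$ is contained in that set, because an interval through a point splits into two segments ending there. For a degenerate $\mu$, apply the theorem in the affine hull of its support.

Under (A1) we may take both $s=-1$ and $s=-1/3$. Writing $a=\mu(A)$ and $a'=\mu(A')$, these give, respectively,
$$\frac a{1-a}\le\theta\,\frac{1-a'}{a'},\tag{3}$$
$$a'\le(4\theta)^3\quad\text{if }a\ge1/2.\tag{4}$$
For (4) we used $2^{1/3}-1>1/4$.

PROOF OF THEOREM 3.2. Regard $G$ as a closed subset of $\mathbb R^{mn}$. Let $\mathcal F$ be any family of transient pairs with nodes in $I$. Let $A$ be the closed set of $z\in G$ such that $d(z_i,Q)\le r$ for some $(i,Q)\in\mathcal F$. Let $A'=G\setminus A$.

*Step 1: $A$ and $A'$ satisfy the segment condition.* Let $z(u)$, for $0\le u\le1$, move at constant velocity along a segment with $z(0)\in A'$. Let $E=\{u:z(u)\in A\}$. We claim that
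$$\text{for each }t\in E\text{ there is }t'\in[0,t)\text{ with }|E\cap[t',t]|\le\theta(t-t').\tag{5}$$

Choose $(i,Q)\in\mathcal F$ with $d(z_i(t),Q)\le r$. Since $z(0)\in G\setminus A$, the point $z_i(0)$ is within $r$ of $B\setminus Q$. So by time $t$, node $i$ has traveled a distance of at least
$$\lambda:=d(Q,B\setminus Q)-2r>2r|Q|/\theta .$$
Choose $t'\in[0,t)$ with $d(z_i(t'),z_i(t))=\lambda$. For $u\in(t',t]$ we have $d(z_i(u),Q)<\lambda+r$, and hence $d(z_i(u),B\setminus Q)>r$. If such a $u$ lies in $E$, then $z(u)\in G$, so $z_i(u)$ is within $r$ of a point of $Q$. A ball of radius $r$ meets a line in length at most $2r$. These $u$ therefore occupy at most a $2r|Q|/\lambda\le\theta$ fraction of $[t',t]$. This proves (5).

Now let $\varphi(u)=|E\cap[0,u]|-\theta u$, and suppose $\varphi(1)>0$. Let $t>0$ be the smallest maximizer of $\varphi$. If $t\notin E$, then $\varphi$ is strictly decreasing near $t$ because $E$ is closed, so $t$ is not a maximizer. If $t\in E$, then (5) gives $\varphi(t')\ge\varphi(t)$ with $t'<t$, again a contradiction. Hence $|E|\le\theta$.

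*Step 2: if $a\le2/3$, then $a\le8\theta\beta$.* In this case $a'=1-a-\beta>0$, and (3) becomes
$$a\Big(1-\frac\beta{1-a}\Big)\le\theta(a+\beta).$$
The left side is at least $a/4$, and the right side is at most $a/8+\theta\beta$. So $a\le8\theta\beta$.

*Step 3: $a\le8\theta\beta$ for every $\mathcal F$.* We use induction on $|\mathcal F|$. With at most one pair, $a\le2/3$ by transience, and Step 2 applies. A larger family is the union of two smaller ones. Each has measure at most $8\theta\beta\le1/4$ by induction. So $a\le1/2$, and Step 2 applies again. Taking $\mathcal F$ to be the finite family of all transient pairs with nodes in $I$ proves the theorem. □

The next proof starts from the small-ball and tail estimates for norms (compare [15, 13]).

PROOF OF LEMMA 3.3. Fix $i$. For $c\in S$, let $W_c=d(Z_i,c)$, and let $\rho_c$ be a median of $W_c$. For $0<u<v$, the sets $A=\{W_c\le u\}$ and $A'=\{W_c\ge v\}$ satisfy the segment condition with $\theta=2u/(u+v)$. Indeed, node $i$ travels at least $v-u$ before reaching $\mathrm{Ball}(c,u)$, and at most $2u$ inside it.

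If $\rho_c=0$, letting $u\to0$ in (4) shows that $W_c=0$ almost surely. Otherwise, (3) with $v=\rho_c$ and (4) with $u=\rho_c$ give
$$\Pr[W_c\le u]\le2u/\rho_c,\qquad\Pr[W_c\ge v]\le(8\rho_c/v)^3 .$$
Integrating the second bound yields $\mathbf EW_c^2\le192\rho_c^2$.

Let $\rho=\min_c\rho_c$. Then $\|d(Z_i,S)\|_{L^2}\le14\rho$. If $\rho>0$, a union bound shows that $d(Z_i,S)>\rho/(4|S|)$ with probability at least $1/2$. In either case, $\|d(Z_i,S)\|_{L^2}\le112|S|\,\mathbf E[d(Z_i,S)]$. By Lemma 3.1 and Minkowski's inequality,
$$\|N(d(Z,S))\|_{L^2}\le112|S|\sum_ip_i\,\mathbf E[d(Z_i,S)]\le112\,n|S|\,F(S).\qquad\square$$

## 6. OTHER DISTRIBUTIONS

We first extend Theorem 3.10 to mixtures, such as Gaussian mixture models.

THEOREM 6.1. *Suppose that $(Z,J)$ follows the $j$-th of $\nu$ models with known probability $\pi_j$. Each model satisfies (A1) and (A2), and has its own sampler and known presence probabilities. Then the expected version has a randomized $O(1)$ approximation running in time $8^\nu\,\mathrm{poly}(n,k,\nu)$. The ratio does not depend on $\nu$.*

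PROOF. Draw $M$ samples from each model, and let $P$ contain all their points. Lemma 3.4 holds for each model, with a union bound over $\nu nM$ choices for each entry of a tuple. So we may assume (S1)–(S3) for all the models.

The variables $x,y$ are shared. Model $j$ has its own cores, variables $w$, threshold $T_j$, terms $\Phi_j,\Psi_j$, homes, and weights $\omega^j$. Minimize $\sum_j\pi_j(45\Phi_j+\Psi_j)$, and run Steps 2–5 with $\omega=\sum_j\pi_j\omega^j$. Lemma 3.7 is unchanged, and Lemma 3.9 holds for each model. The inequalities in Lemmas 3.6 and 3.8 hold after averaging over $j$.

It remains to find the thresholds. Let $T_j^*$ be those chosen in the proof of Lemma 3.6, and let $\sigma=\sum_j\pi_jT_j^*=O(OPT)$. Guess $\max_j\pi_jT_j^*$ from its polynomially many possible values. If it is zero, all thresholds are zero. Otherwise, guess one of its first $\nu$ multiples that lies in $[\sigma,2\sigma]$, and call it $\sigma'$. Round each $\pi_jT_j^*$ up to a multiple of $\sigma'/\nu$. This raises the objective by at most $\sigma'=O(OPT)$. The rounded values sum to at most $2\sigma'$, so there are at most $\binom{3\nu}\nu\le8^\nu$ possibilities to try. □

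The last two results concern nodes on the real line that are always present and have Gaussian marginals of variance $1$. The first shows that an algorithm has to use the correlations.

THEOREM 6.2. *For all large $n$, there are such marginals and a value of $k$ with the following property. For every $S$ with $|S|\le k$, some jointly Gaussian law with these marginals has $\mathrm{cost}(S)=\Omega(\sqrt{\log n})\,OPT$.*

PROOF. Let node $i$ have mean $ni$. Let $h=\lceil\sqrt n\rceil$, $t=\lceil\sqrt{2\ln n}\rceil$ and $k=n+2th$. For a set $I$ of $h$ nodes, consider the law in which the nodes of $I$ have independent noise and all other nodes share one further noise variable $\xi$. Open all the means, and the integer offsets in $[-t,t]$ around the means of $I$. This costs at most $\mathbf E|\xi|+1+h\,\mathbf E(|\xi|-t)^+=O(1)$.

Now fix $S$, and consider the open intervals of radius $n/2$ around the means. If one of them has no center, then $\mathrm{cost}(S)\ge n/2-1$. Otherwise, at least $n-2th\ge h$ of them have exactly one center. Choose $I$ among these nodes. With probability $1-o(1)$, some node of $I$ has noise of magnitude between $\sqrt{\ln h}$ and $n/4$, directed away from its center. So $\mathrm{cost}(S)=\Omega(\sqrt{\log n})$. □

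The second concerns weakening (A1) to a condition on the marginals. In Minimum $k$-Union we are given sets $A_1,\dots,A_n$ and a number $\ell$, and we must choose $\ell$ sets with the smallest union.

THEOREM 6.3. *Suppose the expected version has an $\alpha$-approximation for nodes on the line with unit-variance Gaussian marginals and an arbitrary joint law given by a sampler. Then Minimum $k$-Union has a randomized $e^{O(\alpha^2)}$-approximation.*

PROOF. Guess the optimal union size $v$, which we may assume is positive, and discard all sets larger than $v$. Let $n$ count the remaining sets. Let $t=18\alpha$, and let $\gamma$ be the standard Gaussian measure of $[t,t+1]$.

Activate each ground element independently with probability $\gamma/v$. Say that $i$ is *hit* if $A_i$ contains an active element. This has probability at most $\gamma$, so there is an interval $W_i\subseteq[t,t+1]$ whose Gaussian measure equals $\Pr[i\text{ is hit}]$. Independently, draw one sequence $\xi_1,\xi_2,\dots$ of independent standard Gaussians.

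Node $i$ has mean $c_i=10ti$. If it is hit, its noise is a standard Gaussian conditioned on $W_i$. Otherwise, its noise is the first $\xi_j$ outside $W_i$. Each noise variable is thus standard Gaussian. Set $k=2n-\ell$.

Open every $c_i$, and open $c_i+t$ for the $n-\ell$ sets outside an optimal choice. We bound the contributions of three kinds of nodes to the expected maximum.

- *Nodes that are not hit.* Let $\xi_*$ be the first $\xi_j$ outside $[t,t+1]$. The noise of such a node is either $\xi_*$ or lies in $[t,t+1]$, and the latter requires $\xi_1\in[t,t+1]$. These nodes contribute at most $\mathbf E|\xi_*|+\gamma(t+1)\le1$.
- *Hit nodes with a second center.* These contribute at most $1$.
- *Hit nodes in the optimal choice.* One exists with probability at most $\gamma$, so these contribute at most $\gamma(t+1)\le1$.

Thus $OPT\le3$, and the algorithm returns a set $S$ of cost at most $3\alpha$. Each $c_i$ is then within $3\alpha+1<t/3$ of $S$, which accounts for $n$ distinct centers. At most $n-\ell$ centers remain. So we can select $\ell$ indices $i$ for which no center is within $t/3$ of $c_i+[t,t+1]$. If the selected sets have a union of size $v'$, then
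$$\frac t3\Big(1-e^{-\gamma v'/v}\Big)\le\mathrm{cost}(S)\le3\alpha=\frac t6 .$$
Hence $v'\le v/\gamma=e^{O(\alpha^2)}v$. □

Minimum $k$-Union is conjectured to have no $n^{o(1)}$-approximation [9]. If this holds for randomized algorithms, then Gaussian marginals alone do not allow a ratio of $o(\sqrt{\log n})$, even on the line.

## 7. CONCLUSIONS

Independence is not needed for a constant approximation to probabilistic $k$-center. A log-concave joint distribution suffices, however strong its correlations are, because it ties all rare visits to isolated centers to the failures of the clustering itself. The same inequality gives solutions that are good with high probability.

We have not optimized the constants, and the best ratio for Gaussian nodes is open. We do not know whether the factor $1+\epsilon$ in Theorem 4.3 can be removed, or whether the presence of a node can be allowed to depend on its location. Theorem 3.2 makes no reference to the budget $k$, so it may also be useful for other covering problems on correlated data.
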